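# A Kakutani-type dichotomy for pathwise asymptotic stochastic ordering of order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Nanda (2021b) compared the order statistics of two growing samples through the departure of their marginal distributions from the usual stochastic order. Here the sample paths are compared. We take two iid samples from arbitrary distributions on the real line, and an arbitrary set of ranks and sample sizes. Either the samples can be coupled so that, almost surely, all but finitely many of the chosen order statistics are ordered, or under every coupling the order almost surely fails infinitely often. The convergence of a single series decides which alternative holds. The same series bounds the least possible probability of a failure from both sides, with absolute constants. For central ranks, extreme ranks and intermediate ranks of power growth, the criterion becomes an integral test on the two parent cdfs. We also obtain exact tests for mixtures of central and extreme order statistics, and for record values from continuous parents.

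## 1. Introduction

The usual stochastic order is the basic way of saying that one random variable is smaller than another. If $X$ and $Y$ have cdfs $F_X$ and $F_Y$, one writes $X\le_{\rm st}Y$ when $F_X\ge F_Y$ everywhere. Equivalently, there is a *coupling*, that is, a joint distribution with the given marginals, under which $X\le Y$ almost surely. This form of the order extends to random processes (Strassen, 1965; Kamae et al., 1977). Let $X_{k:n}$ and $Y_{k:n}$ be the $k$th smallest of the first $n$ terms of iid sequences from $F_X$ and $F_Y$. Then $X_{k:n}\le_{\rm st}Y_{k:n}$ holds only if $X\le_{\rm st}Y$. One crossing of the parent cdfs therefore destroys the order, even if it lies in a region that the order statistics hardly ever visit.

Such situations have led to measures of departure from stochastic order; see Leshno and Levy (2002), del Barrio et al. (2018) and, for general ordered spaces, Müller and Wiesel (2026). Ghosh and Nanda (2021a, 2021b) proposed comparing random processes by asking that a departure vanish in the limit. In the second paper, $X_n\le_{\rm d\text{-}ast}Y_n$ means that
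$$\varepsilon_n=\frac{\int_0^1\big(F_{X_n}^{-1}-F_{Y_n}^{-1}\big)_+^2\,du}{\int_0^1\big(F_{X_n}^{-1}-F_{Y_n}^{-1}\big)^2\,du}\longrightarrow0 .$$
They established this for order statistics of rank $\gamma n+O(1)$, under conditions which keep $\gamma$ away from the set $\{F_X^{-1}>F_Y^{-1}\}$, and went on to mixtures and record values. Their conditions are sufficient ones, and the conclusion concerns one sample size at a time. The asymptotic comparisons of sums by Aubrun and Nechita (2009) and Fritz (2020) also concern marginals.

For the processes themselves, the natural question is whether they can be coupled so that one *eventually stays* below the other. Jaffe and Raban (2025) study how far Strassen's theorem extends to this relation. We know of no earlier criterion that decides it for order statistics, even for sample maxima.

The following example shows what is at stake. Write $\bar F=1-F$, and suppose that $\bar F_X(x)=e^{-x}$ and $\bar F_Y(x)=e^{-x}(1-x^{-\beta})$ for large $x$, where $\beta>0$. The tail of $X$ is strictly heavier. If both samples are generated from the same uniform variables, then eventually $X_{n:n}>Y_{n:n}$. Nevertheless, when $\beta>1/2$, another coupling makes $X_{n:n}\le Y_{n:n}$ for all large $n$. When $\beta\le1/2$, no coupling does. Both statements follow from the next proposition, a special case of Theorems 3.1 and 4.1.

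**Proposition 1.1.** *For arbitrary cdfs $F_X$ and $F_Y$, let $\omega(r)=\sup_x\big(\min\{\bar F_X(x),r\}-\bar F_Y(x)\big)_+$. If*
$$\int_0^1\frac{\omega(r)^2}{r^3}\,dr<\infty,$$
*then the two samples can be coupled so that, almost surely, $X_{n:n}\le Y_{n:n}$ for all large $n$. Otherwise, under every coupling, almost surely $X_{n:n}>Y_{n:n}$ infinitely often.* ∎

Our main result, Theorem 3.1, gives such a dichotomy for every pair of parents and every set of pairs $(k,n)$. It resembles the theorem of Kakutani (1948) on product measures, in that what matters is the square summability of local discrepancies. For sufficiency, we push one sample upward along a vector field that depends on the whole sample, and we control the change of law by the divergence of the field. This device is familiar from nonlinear Cameron–Martin theory (Cruzeiro, 1983). For necessity, we construct increasing statistics which separate the samples. Both halves rest on the near orthogonality of the empirical process at different scales of sample size and of level.

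Throughout, $F^{-1}$ is the left continuous inverse of $F$, $|I|$ is the length of an interval $I$, and $[p,q]$ is empty if $p>q$. We put $L(u)=\log\{u/(1-u)\}$. For an iid uniform sequence $U=(U_i)$ we write
$$N_n(u)=\#\{i\le n:U_i\le u\},\qquad D_n(u)=N_n(u)-nu .$$
The letters $c$ and $C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The constants are absolute, except in Section 4.

Section 2 defines the order and proves a zero-one law. Section 3 contains the main theorem. Section 4 derives explicit tests and compares the order with $\le_{\rm d\text{-}ast}$. Four auxiliary lemmas are proved in the appendix.

## 2. Pathwise asymptotic stochastic order

Let $\{X_t:t\in T\}$ and $\{Y_t:t\in T\}$ be real processes with a countable index set.

**Definition 2.1.** We say that $X_t$ is smaller than $Y_t$ in *pathwise asymptotic stochastic order* on $T$, written $X_t\le_{\rm p\text{-}ast}Y_t$, if there is a coupling of the two processes under which, almost surely, $X_t\le Y_t$ for all but finitely many $t\in T$. ∎

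The relation is reflexive, and gluing two couplings shows that it is transitive. It is preserved by nondecreasing transformations. The corresponding measure of departure is
$$d(T)=\inf P\big(X_t>Y_t\text{ for some }t\in T\big),$$
where the infimum is over all couplings (compare Kamihigashi and Stachurski, 2020).

For processes built from iid samples, a positive probability of success is often enough. The proof is an exhaustion argument of the kind used by Thorisson (1996).

**Proposition 2.2.** *Let $\mu$ and $\nu$ be the laws of two iid real sequences. Let $R\subseteq\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ be a Borel set which is invariant under finite permutations of either sequence separately. If $\pi(R)>0$ for some coupling $\pi$ of $\mu$ and $\nu$, then some coupling gives $R$ probability one.*

*Proof.* Let $\alpha=\pi(R)$ and $\pi_0=0$. Suppose that $\pi_i$ is a measure carried by $R$ with marginals $(1-f)\mu$ and $(1-g)\nu$, where $0\le f,g\le1$. Its missing mass is $\epsilon=\int f\,d\mu=\int g\,d\nu$.

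By reverse martingale convergence and the Hewitt–Savage law, the averages of $f$ and of $g$ over the permutations of the first $n$ coordinates converge almost surely to $\epsilon$. Hence there are finite permutations $\sigma,\tau$ with
$$\int_R f(\sigma x)\,g(\tau y)\,\pi(dx,dy)\ge\alpha\epsilon^2/2 .$$
The image $\pi'$ of $\pi$ under $(\sigma,\tau)$ is again a coupling. Put $\pi_{i+1}=\pi_i+1_R\,f(x)g(y)\,\pi'$. Its marginals are at most $\mu$ and $\nu$, and its missing mass is at most $\epsilon-\alpha\epsilon^2/2$. Thus $\pi_i$ increases to a coupling carried by $R$. ∎

## 3. Pathwise asymptotic stochastic ordering of order statistics

Let $F_X$ and $F_Y$ be arbitrary cdfs, and let $T$ be any set of pairs $(k,n)$ with $1\le k\le n$. Write $X_i=F_X^{-1}(U_i)$ and $Y_i=F_Y^{-1}(U_i')$. By means of regular conditional distributions, every coupling of the two families of order statistics lifts to a coupling of the uniform sequences $U$ and $U'$. The inequality $X_{k:n}\le Y_{k:n}$ holds if and only if
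$$U_{k:n}>F_X(x)\ \Longrightarrow\ U'_{k:n}>F_Y(x)\tag{3.1}$$
for every rational $x$.

Call $a=(k,n,x)$ a *conflict* if $(k,n)\in T$, $x$ is rational and $F_X(x)<F_Y(x)$. For a conflict $a$, put
$$p_a=F_X(x),\qquad q_a=F_Y(x),\qquad U_a=U_{k:n},\qquad \mu_a=\frac{k}{n+1}.$$
Let $u_a\in(0,1)$ be the point of $[p_a,q_a]$ nearest to $\mu_a$, and define
$$H_a=|k-(n+1)u_a|+\sqrt{nu_a(1-u_a)},\qquad w_a=\min\Big\{1,\ \frac{H_a\,(q_a-p_a)}{u_a(1-u_a)}\Big\},$$
$$A_a=\{(U_a-u_a)(u_a-\mu_a)\ge0\}.$$
The weight $w_a$ is the length of $[p_a,q_a]$, measured on the scale on which the density of $U_a$ varies near $u_a$, and truncated at one. The event $A_a$ says that $U_a$ deviates from its mean far enough to reach this interval. We call $a$ an *upper* conflict if $u_a>\mu_a$, in which case $u_a=p_a$. We call it a *lower* conflict if $u_a<\mu_a$, in which case $u_a=q_a$. If $u_a=\mu_a$, then $A_a$ is the sure event.

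For integers $l\ge0$ and $j$, the *cell* $\mathcal C_{l,j}$ consists of the conflicts with $2^l\le n<2^{l+1}$ and $j\le L(u_a)<j+1$. With $\sup\emptyset=0$, let
$$Q_{l,j}=E\sup_{a\in\mathcal C_{l,j}}w_a^2\,1_{A_a},\qquad Q(T)=\sum_{l,j}Q_{l,j}.$$
This series involves only one uniform sample, and no coupling.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $F_X$, $F_Y$ and $T$,*
$$\frac{Q(T)}{C+Q(T)}\le d(T)\le C\sqrt{Q(T)},\tag{3.2}$$
*where the left side is read as $1$ if $Q(T)=\infty$. Furthermore:*

1. *If $Q(T)<\infty$, then $X_{k:n}\le_{\rm p\text{-}ast}Y_{k:n}$ on $T$.*
2. *If $Q(T)=\infty$, then under every coupling, almost surely, $X_{k:n}>Y_{k:n}$ for infinitely many $(k,n)\in T$.*

The proof needs some notation and several lemmas. For a given cell, put
$$v=L^{-1}(j),\qquad \lambda=2^lv(1-v),\qquad J=\{u:|L(u)-j|\le8\},$$
$$D^*=\sup\{|D_n(u)|:n\le2^{l+1},\ u\in J\},\qquad b(y)=y\log(1+y/\lambda).$$
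Let $\mathcal G_{l,j}$ be the $\sigma$-field generated by $N_n(u)$ for $2^l\le n\le2^{l+1}$ and $u\in J$. On $J$ we have $u(1-u)\asymp v(1-v)$.

Every conflict has $H_a\ge1/3$. Indeed, if $u_a\le1/2$, then either $(n+1)u_a\le2/3$ or $nu_a(1-u_a)\ge1/6$, and the case $u_a>1/2$ is symmetric. Hence $H_a\ge c(1+\sqrt\lambda)$, and the *window*
$$W_a=\{u:|L(u)-L(u_a)|\le2/H_a\}$$
is contained in $\{|L-j|\le7\}$. We also have $b(1+\sqrt\lambda)\ge c$, and $rb(y)\le b(ry)\le r^2b(y)$ for $r\ge1$. Consequently
$$b(H_a)\ge cH_a/(1+\sqrt\lambda)\ge c.\tag{3.3}$$
Finally, $U_{k:n}\le u$ is equivalent to $N_n(u)\ge k$, so that
$$|k-(n+1)u_a|\le D^*\quad\text{almost surely on }A_a.\tag{3.4}$$

The next four lemmas are proved in the appendix.

**Lemma 3.2.** *If $I\subseteq[0,1]$ is an interval and $m|I|\le\nu$, then for $y>0$,*
$$P\Big(\sup_{n\le m}\ \sup_{u,u'\in I}|D_n(u)-D_n(u')|\ge y\Big)\le C\exp\{-cy\log(1+y/\nu)\}.$$

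**Lemma 3.3.** *For every conflict $a$ in the cell, the density of $L(U_a)$ is at least $cH_a\,e^{-Cb(H_a)}$ on $L(W_a)$. In particular, $P(A_a)\ge ce^{-Cb(H_a)}$.*

Apply Lemma 3.2 with $I=[0,\max J]$ if $j\le0$, and with $I=[\min J,1]$ otherwise. This gives
$$P(D^*\ge y)\le Ce^{-cb(y)},\qquad P\big(D^*\ge z(1+\sqrt\lambda)\big)\le Ce^{-cz}.\tag{3.5}$$
In particular, $P(D^*\ge rH_a)\le Ce^{-crb(H_a)}$ for $r\ge1$. By (3.3) and Lemma 3.3, there is therefore an absolute constant $K\ge1$ such that every conflict in the cell satisfies
$$E\big[(1+D^*/H_a)^2;\ D^*>KH_a\big]\le\tfrac12P(A_a).\tag{3.6}$$

**Lemma 3.4.** *For finitely many square integrable, $\mathcal G_{l,j}$-measurable random variables $f_{l,j}$,*
$$\operatorname{Var}\Big(\sum f_{l,j}\Big)\le C\sum\operatorname{Var}(f_{l,j}).$$

**Lemma 3.5.** *Let $V$ be a Lipschitz vector field on $[0,1]^M$ whose $i$th component vanishes when $u_i\in\{0,1\}$. Let $\Theta_s$ be its flow, and let $U$ be uniform on the cube. Then $E\operatorname{div}V(U)=0$ and, for every Borel set $A$,*
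$$P(\Theta_sU\in A)-P(U\in A)=-\int_0^sE\big[\operatorname{div}V(U);\ \Theta_rU\in A\big]\,dr .$$

For $z\in(0,1)$ and $m\le M$, let $e_{m,z}$ be the field whose $i$th component is
$$\min\{u_i(1-z),\ z(1-u_i)\}$$
for $i\le m$, and zero otherwise. Then
$$\operatorname{div}e_{m,z}(U)=D_m(z).$$
Its flow applies one increasing map $\tau_s$ to each of the first $m$ coordinates, and hence to each $U_{k:n}$ with $n\le m$. On the $L$-scale, a coordinate at $u$ moves upward at a speed between $e^{-|L(u)-L(z)|}$ and $1$.

The following lemma says that reaching one of several windows is not much more likely than reaching one of the intervals themselves.

**Lemma 3.6.** *Let $\mathcal C$ be a finite nonempty subset of a cell. Put*
$$H=\min_{a\in\mathcal C}H_a,\qquad A=\bigcup_{a\in\mathcal C}A_a,\qquad A^+=\bigcup_{a\in\mathcal C}\{U_a\in W_a\}.$$
*Then $E[(1+D^*/H)^2;A^+]\le CP(A)$.*

*Proof.* By (3.6), it suffices to show that $P(A^+)\le CP(A)$. This is trivial if some $u_a$ equals $\mu_a$.

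Otherwise, let $\tau_s$ be the flow of $e_{m,v}$ with $m=2^{l+1}$. Let $g(s)$ be the probability that $\tau_s(U_a)\ge u_a$ for some upper conflict $a\in\mathcal C$. Since $|D_m(v)|\le D^*$, Lemma 3.5 and (3.6) give
$$g(s)\le P(A)+\int_0^s\{KHg(r)+HP(A)\}\,dr .$$
By Gronwall's inequality, $g(2e^7/H)\le CP(A)$. The speed on the $L$-scale is at least $e^{-7}$ in each window, so $U_a\in W_a$ implies $\tau_{2e^7/H}(U_a)\ge u_a$. This bounds the contribution of the upper conflicts. Running the flow backward bounds that of the lower ones. ∎

The next lemma supplies the events which separate the two samples.

**Lemma 3.7.** *Let $\mathcal C$ and $A$ be as in Lemma 3.6, and suppose that $w_a\ge t>0$ for all $a\in\mathcal C$. Then there are $\mathcal G_{l,j}$-measurable sets of sequences $B'\subseteq B$ such that:*

1. *if $U\in B$ and (3.1) holds for every $a\in\mathcal C$, then $U'\in B'$;*
2. *$P(B)-P(B')\ge ct\,P(A)$;*
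3. *$\min\{P(B),\,1-P(B')\}\le CP(A)$.*

*Proof.* Write $[p_a',q_a']=[p_a,q_a]\cap W_a$. This interval contains $u_a$, and it either reaches an end of $W_a$ or equals $[p_a,q_a]$. In both cases
$$L(q_a')-L(p_a')\ge ct/H_a.\tag{3.7}$$

**Case 1: some $a\in\mathcal C$ has $|k-(n+1)u_a|\le H_a/2$.** Then $H_a\le C\sqrt\lambda$, so $b(H_a)\le C$. Take $B=\{U_a>p_a'\}$ and $B'=\{U_a>q_a'\}$. Lemma 3.3 and (3.7) give $P(A)\ge c$ and $P(B)-P(B')\ge ct$. All three assertions follow.

**Case 2: every $a\in\mathcal C$ has $|k-(n+1)u_a|>H_a/2$.** Let $H=\min H_a$. By (3.4) and (3.6), the union of the events $A_a$ with $H_a>2KH$ has probability at most $P(A)/2$. Discard these conflicts.

Let $\epsilon$ be a small absolute constant, chosen below. Until it is chosen, $c$ and $C$ do not depend on it. Classify the remaining conflicts by the sign of $u_a-\mu_a$ and by the integer parts of $n/(\epsilon2^l)$ and $L(u_a)/\epsilon$. Some class $\mathcal C'$ satisfies
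$$P\Big(\bigcup_{a\in\mathcal C'}A_a\Big)\ge c\epsilon^2P(A).\tag{3.8}$$

Suppose that $\mathcal C'$ consists of lower conflicts. Let $m$ and $z$ be the largest values of $n$ and $u_a$ in $\mathcal C'$, and let $\tau_s$ be the flow of $e_{m,z}$. For $0\le s\le s_0=\epsilon t/H$, put
$$u_a(s)=\tau_{-s}(u_a),\qquad A(s)=\bigcup_{a\in\mathcal C'}\{U_a\le u_a(s)\}.$$
We have
$$0\le L(u_a)-L(u_a(s))\le\min\{3\epsilon,\ 2K\epsilon t/H_a\}.$$
For small $\epsilon$, (3.7) therefore gives $u_a(s)\ge p_a$. Also, an interval of length $1/H_a$ in $L(W_a)$ lies below $L(u_a(s))$. Lemma 3.3 and the bound $H_a\le2KH$ now give
$$P(A(s))\ge ce^{-Cb(H)}.\tag{3.9}$$
We claim that, for small $\epsilon$,
$$E[D_m(z);A(s)]\ge\tfrac14H\,P(A(s)).\tag{3.10}$$

For $a\in\mathcal C'$ we have $H/2<k-(n+1)u_a<(n+1)(1-u_a)$. Thus there is an absolute constant $C_1\ge1$ such that $H>C_1\lambda$ forces $z<1/2$. If $H>C_1\lambda$, it follows that $mz-nu_a\le C\epsilon\lambda$. On $A(s)$ we have $N_m(z)\ge k$ for some $a\in\mathcal C'$, and so
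$$D_m(z)\ge H/2-C\epsilon\lambda\ge H/4.$$
This proves (3.10) when $H>C_1\lambda$.

Now let $H\le C_1\lambda$. Define
$$\Omega=\sup\big\{|D_m(z)-D_n(u)|:\ 0\le m-n\le\epsilon2^l,\ \ 0\le L(z)-L(u)\le4\epsilon\big\}.$$
On $A(s)$ we have $D_n(u_a(s))\ge H/2$ for some $a\in\mathcal C'$, whence $D_m(z)\ge H/2-\Omega$. Apply Lemma 3.2 to $D_m(z)-D_m(u)$ and, reading the sample backward from $m$, to $D_m(u)-D_n(u)$. This gives
$$P(\Omega\ge y)\le C\exp\{-cy\log(1+y/(\epsilon\lambda))\}.$$
Since $H/\lambda\le C_1$, concavity of the logarithm yields, for $r\ge1$,
$$P(\Omega\ge rH/8)\le Ce^{-crM_\epsilon b(H)},\qquad M_\epsilon=\log\big(1+C_1/(8\epsilon)\big).$$
As $\epsilon\to0$, $M_\epsilon\to\infty$. By (3.3) and (3.9), we can fix an absolute $\epsilon$ so small that $E[\Omega;\Omega>H/8]\le\frac18HP(A(s))$. Then $E[\Omega;A(s)]\le\frac14HP(A(s))$, and (3.10) follows.

By Lemma 3.5 and (3.10),
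$$P(A(s_0))\le e^{-\epsilon t/4}P(A(0)).$$
Take $B=A(s_0)^c$ and $B'=A(0)^c$. Assertion 1 holds because $u_a(s_0)\ge p_a$ and $u_a=q_a$. Assertion 2 follows from (3.8). Assertion 3 holds because $A(0)\subseteq A$.

If $\mathcal C'$ consists of upper conflicts, apply the same estimates after the reflection $u\mapsto1-u$, $k\mapsto n+1-k$, $j\mapsto-j$. They use the location of $u_a$ in the cell only through $|L(u_a)-j|\le1$, which the reflection preserves. They produce points $u_a(s_0)\in[p_a,q_a]$, and we take
$$B=\bigcup_{a\in\mathcal C'}\{U_a>p_a\},\qquad B'=\bigcup_{a\in\mathcal C'}\{U_a>u_a(s_0)\}.\qquad∎$$

*Proof of Theorem 3.1.* **Step 1: the upper bound.** Fix a finite set $S$ of triples $(k,n,x)$ with $(k,n)\in T$ and $x$ rational. Call a conflict in $S$ *large* if $w_a>1/6$, and *small* otherwise.

The union of the events $A_a$ over the large conflicts has probability at most $36Q(T)$. Outside this union, any $U'$ which is coordinatewise at least $U$ satisfies (3.1) for all large conflicts. Such a $U'$ also satisfies (3.1) for the triples which are not conflicts.

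It remains to treat the small conflicts. Let $\eta(y)=\min\{1,(2-|y|)_+\}$. For each cell containing a small conflict of $S$, put
$$\psi_{l,j}(U)=15\max_a\frac{w_a}{H_a}\,\eta\big(H_a\{L(U_a)-L(u_a)\}\big),\qquad V_{l,j}=\psi_{l,j}\,e_{2^{l+1},v},$$
the maximum being over those conflicts. On a cube of sufficiently large dimension $M$, the field $V=\sum V_{l,j}$ satisfies the assumptions of Lemma 3.5. Its components are nonnegative, so its flow satisfies $\Theta_1U\ge U$.

We check that $U'=\Theta_1U$ satisfies (3.1) for each small conflict $a$. Here
$$q_a-p_a=u_a(1-u_a)\,w_a/H_a\le u_a(1-u_a)/2.$$
Thus $y(1-y)\ge u_a(1-u_a)/2$ on $[p_a,q_a]$, and
$$L(q_a)-L(p_a)\le2w_a/H_a\le\min\{1,1/H_a\}.$$
As long as the moving order statistic lies in $[p_a,q_a]$, we have $\psi_{l,j}\ge15w_a/H_a$. Its speed on the $L$-scale is then at least $15e^{-2}w_a/H_a>2w_a/H_a$. If it starts above $p_a$, it is therefore above $q_a$ at time one.

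Next we estimate the change of law. Almost everywhere,
$$\operatorname{div}V_{l,j}=\psi_{l,j}\,D_{2^{l+1}}(v)+\frac{d}{ds}\psi_{l,j}(\tau_sU)\Big|_{s=0},$$
where $\tau_s$ is the flow of $e_{2^{l+1},v}$. This variable has mean zero. It is $\mathcal G_{l,j}$-measurable, because the windows lie in the interior of $J$. Since $\tau_s$ has speed at most one on the $L$-scale,
$$|\operatorname{div}V_{l,j}|\le15\max_a w_a\,(1+D^*/H_a)\,1_{\{U_a\in W_a\}}.$$
Write $w_a^2=\int_0^12t\,1_{\{w_a>t\}}\,dt$, and apply Lemma 3.6 for each $t$. We obtain
$$E(\operatorname{div}V_{l,j})^2\le C\int_0^12t\,P\Big(\bigcup_{w_a>t}A_a\Big)dt\le CQ_{l,j}.$$
Lemma 3.4 now gives $E|\operatorname{div}V|\le C\sqrt{Q(T)}$.

By Lemma 3.5, the law of $\Theta_1U$ is within $C\sqrt{Q(T)}$ of the uniform law in total variation. Hence there is a uniform vector $U'$ which equals $\Theta_1U$ outside an event of probability at most $C\sqrt{Q(T)}$. Put $U_i'=U_i$ for $i>M$. Under this coupling, the event
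$$O_S=\{Y_{k:n}<x<X_{k:n}\text{ for some }(k,n,x)\in S\}$$
has probability at most $\min\{1,\,36Q(T)+C\sqrt{Q(T)}\}\le C\sqrt{Q(T)}$.

Let $S$ increase to the set of all triples. The couplings of the two samples form a weakly compact set, and the sets $O_S$ are open and increasing. A subsequential limit therefore gives each $O_S$, and hence their union, probability at most $C\sqrt{Q(T)}$. The union is the event that the order fails somewhere on $T$.

**Step 2: the lower bound.** By monotone convergence, we may keep only finitely many conflicts. Let $Q_{l,j}$ and $Q$ refer to these, and assume that $Q>0$.

In each cell and for each $t\in\{1,\frac12,\frac14,\dots\}$, let $P_t$ be the probability of $\bigcup_{w_a\ge t}A_a$. Then $\sum_tt^2P_t\asymp Q_{l,j}$. Let $B_t$ and $B_t'$ be the sets given by Lemma 3.7 for the conflicts with $w_a\ge t$; take them empty if there are no such conflicts. Put
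$$f_{l,j}=\sum_tt\,1_{B_t},\qquad f'_{l,j}=\sum_tt\,1_{B_t'} .$$
Assertion 2 of that lemma gives $Ef_{l,j}-Ef'_{l,j}\ge cQ_{l,j}$.

By assertion 3, one of the sets $B_t$ and $(B_t')^c$ has probability at most $CP_t$. Call it $\tilde B_t$. Each of $f_{l,j}$ and $f_{l,j}'$ differs from a constant by at most
$$\sum_tt1_{\tilde B_t}\le2\sup_tt1_{\tilde B_t}.$$
Both variances are therefore at most $C\sum_tt^2P_t\le CQ_{l,j}$.

Take any coupling, and let $Z=\sum f_{l,j}(U)-\sum f'_{l,j}(U')$. Then $EZ\ge cQ$. Lemma 3.4, applied to each of the two sums, gives $\operatorname{Var}Z\le CQ$. By assertion 1, $Z\le0$ whenever the order holds throughout $T$. So the probability of failure is at least
$$P(Z>0)\ge\frac{(EZ)^2}{(EZ)^2+\operatorname{Var}Z}\ge\frac{Q}{C+Q}.$$

**Step 3: the dichotomy.** Fix $l$. For large $|j|$, each event $A_a$ in $\mathcal C_{l,j}$ forces $|L(U_i)|\ge|j|-1$ for some $i<2^{l+1}$. Thus $Q_{l,j}\le C2^le^{-|j|}$ for such $j$, and $\sum_jQ_{l,j}<\infty$.

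Let $T_r=\{(k,n)\in T:n\ge2^r\}$, so that $Q(T_r)=\sum_{l\ge r}\sum_jQ_{l,j}$. If $Q(T)=\infty$, then $Q(T_r)=\infty$ and $d(T_r)=1$ for every $r$. This proves assertion 2.

If $Q(T)<\infty$, then $d(T_r)<1$ for some $r$. So, under some coupling, there are only finitely many failures with positive probability. A finite permutation of either sample changes only finitely many order statistics. Proposition 2.2 therefore applies and proves assertion 1. ∎

**Remark 3.8.** For irregular $T$, the terms $Q_{l,j}$ are boundary crossing quantities, and we do not evaluate them in closed form. For instance, let the parents be Bernoulli with $P(X=0)<P(Y=0)=q<1$, and let $k_n>(n+1)q$. Then $w_a=1$ for large $n$, and the criterion reads
$$\sum_lP\big(N_n(q)\ge k_n\text{ for some }2^l\le n<2^{l+1}\big)<\infty .$$
So the problem contains the upper class problem for coin tossing (Erdős, 1942), with an arbitrary boundary.

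## 4. Applications

### Central, extreme and intermediate order statistics

For $\gamma\in[0,1]$ and $r>0$, define
$$\omega_\gamma(r)=\sup_x\big|[F_X(x),F_Y(x)]\cap[\gamma-r,\gamma+r]\big|.$$
By right continuity, the supremum may be taken over rational $x$. The ranks $k_n$ below are integers with $1\le k_n\le n$, and constants may depend on the rank sequence.

**Theorem 4.1.** *Let $F_X$ and $F_Y$ be arbitrary cdfs.*

1. *Let $0<\gamma<1$ and $k_n=\gamma n+O(\sqrt n)$. Then $X_{k_n:n}\le_{\rm p\text{-}ast}Y_{k_n:n}$ if and only if*
$$\int_0^1\frac{\omega_\gamma(r)^2}{r^3}\,dr<\infty.\tag{4.1}$$
2. *Let $0\le\theta<1$, $\kappa>0$ and $k_n=\kappa n^\theta+O(1)$. Then $X_{k_n:n}\le_{\rm p\text{-}ast}Y_{k_n:n}$ if and only if*
$$\int_0^1\frac{\omega_0(r)^2}{r^{3+\theta/(1-\theta)}}\,dr<\infty.\tag{4.2}$$
*In that case the order holds on the whole set $\{(k,n):k\le k_n\}$. The same statements hold for the upper ranks $n+1-k$, with $\omega_1$ in place of $\omega_0$.*

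*Proof.* We compare $Q$ with the integrals. By Step 3 above, finitely many values of $l$ can be ignored. Since $u_a\in[p_a,q_a]$,
$$w_a\le\frac{H_a}{u_a(1-u_a)}\ \omega_\gamma\Big(|u_a-\gamma|+\frac{u_a(1-u_a)}{H_a}\Big).\tag{4.3}$$

**Central ranks.** Assume (4.1), and let $j_0$ be large. For $j<-j_0$, the event $A_a$ implies $U_{k_n:n}\le e^{j+1}$, which has probability at most $2^ne^{(j+1)k_n}$. These bounds are summable over such $j$ and large $n$. The cells with $j>j_0$ are treated symmetrically.

For $|j|\le j_0$, put $Z=1+2^{-l/2}D^*$. By (3.5), $P(Z\ge z)\le Ce^{-cz}$. By (3.4) and (4.3),
$$w_a1_{A_a}\le C2^{l/2}Z\,\omega_\gamma(C2^{-l/2}Z).$$
Hence
$$\sum_lQ_{l,j}\le C\sum_{z=1}^\infty z^2e^{-cz}\sum_l2^l\omega_\gamma(Cz2^{-l/2})^2\le C\int_0^\infty\frac{\omega_\gamma(r)^2}{r^3}\,dr<\infty .$$

Conversely, take $n=2^l$ and a rational $x$ which attains at least half of the supremum defining $\omega_\gamma(2^{-l/2})$, when this is positive. The resulting conflict has $|u_a-\gamma|\le C2^{-l/2}$ and $H_a\asymp2^{l/2}$. Lemma 3.3 gives $P(A_a)\ge c$. Since $\omega_\gamma(r)\le2r$, we also have $w_a\ge c2^{l/2}\omega_\gamma(2^{-l/2})$. Thus $Q<\infty$ implies $\sum_l2^l\omega_\gamma(2^{-l/2})^2<\infty$, which is (4.1).

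**Extreme and intermediate ranks.** Put $\beta=2+\theta/(1-\theta)$. Assume (4.2), and let $T=\{(k,n):k\le k_n\}$. For $j\ge1$ and large $n$, the event $A_a$ implies $U_{k_n:n}\ge v$. This has probability at most $n^{k_n}e^{-j(n-k_n)}$, which is summable.

For $j\le0$, (4.3) gives
$$Q_{l,j}\le Ce^{-2j}\,\omega_0(Ce^j)^2\,G_{l,j},\qquad G_{l,j}=E\sup_{a\in\mathcal C_{l,j}}H_a^21_{A_a}.$$
We always have $G_{l,j}\le C\lambda$. If $\lambda$ is bounded away from zero, this follows from (3.4) and (3.5). If $\lambda$ is small, all conflicts in the cell are lower ones. On $A_a$ we then have $H_a\le2k\le2N_{2^{l+1}}(\max J)$, and the last count has second moment at most $C\lambda$.

Suppose that $\lambda\ge C_22^{l\theta}$, with $C_2$ large. Then $H_a\le C\lambda$, and $A_a$ implies $N_{2^l}(v)\le2^{l-1}v$ almost surely. Chernoff's bound gives $G_{l,j}\le C\lambda^2e^{-\lambda/8}$. For the remaining values of $l$ we have $\lambda\le Ce^{-j\theta/(1-\theta)}$. As $\lambda$ doubles with $l$, we conclude that
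$$\sum_lQ_{l,j}\le Ce^{-\beta j}\omega_0(Ce^j)^2 .$$
By (4.2), this is summable over $j\le0$.

Conversely, let $T=\{(k_n,n)\}$ and $Q(T)<\infty$. Put
$$\omega_i^*=\sup_x\big|[F_X(x),F_Y(x)]\cap[2^{-i-1},2^{-i}]\big|.$$
Since $\omega_0(2^{-i})\le\sum_{i'\ge i}\omega^*_{i'}$, Young's convolution inequality shows that (4.2) follows from
$$\sum_i2^{\beta i}(\omega_i^*)^2<\infty.\tag{4.4}$$
For large $i$ with $\omega_i^*>0$, choose a rational $x$ attaining at least half of this supremum, and a point $y$ in the corresponding intersection. Let $n=\lceil(\kappa/y)^{1/(1-\theta)}\rceil$, so that $|k_n-(n+1)y|\le C$. For the conflict $a=(k_n,n,x)$, the point $u_a$ lies between $\mu_a$ and $y$. Hence $u_a\asymp2^{-i}$ and $H_a^2\asymp\lambda\asymp n^\theta$. It follows that
$$P(A_a)\ge c,\qquad w_a^2\ge c\min\{1,2^{\beta i}(\omega_i^*)^2\}.$$
Each cell is used for boundedly many $i$, so (4.4) holds.

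The statement for upper ranks follows on replacing $(X,Y)$ by $(-Y,-X)$. ∎

The ranks considered by Ghosh and Nanda (2021b) are $k_n=\gamma n+O(1)$ with $\gamma\in[0,1]$. For all of them, including $\gamma=0$ and $\gamma=1$, the test is (4.1). If $\gamma$ is at a positive distance from $\{F_X^{-1}>F_Y^{-1}\}$, then $\omega_\gamma$ vanishes near zero and the test is passed trivially. For these ranks a departure of the marginals does decide the pathwise order, but it must vanish quickly enough.

**Corollary 4.2.** *Let $k_n=\gamma n+O(1)$ with $\gamma\in[0,1]$, and put*
$$\delta_n=\sup_x\{P(X_{k_n:n}>x)-P(Y_{k_n:n}>x)\}.$$
*Then $X_{k_n:n}\le_{\rm p\text{-}ast}Y_{k_n:n}$ if and only if $\sum_n\delta_n^2/n<\infty$.*

*Proof.* By symmetry, assume that $\gamma<1$. Let $s_n=n^{-1/2}$ if $\gamma>0$, and $s_n=1/n$ if $\gamma=0$. We have
$$\delta_n=\sup_xP\big(F_X(x)<U_{k_n:n}\le F_Y(x)\big).$$
The beta density of $U_{k_n:n}$ is at most $Cs_n^{-1}e^{-c|u-\gamma|/s_n}$. Therefore
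$$\delta_n\le Cs_n^{-1}\sum_{z\ge1}e^{-cz}\omega_\gamma(zs_n).$$
By the Cauchy–Schwarz inequality, (4.1) implies that the series converges.

For the converse, let $n$ be large. If $\gamma>0$, the density is at least $c/s_n$ for $|u-\gamma|\le s_n$, so $\delta_n\ge c\,\omega_\gamma(s_n)/s_n$. If $\gamma=0$ and $2^i\le n<2^{i+1}$, it is at least $c2^i$ on $[2^{-i-1},2^{-i}]$, so $\delta_n\ge c2^i\omega_i^*$. Convergence of the series gives (4.1) in the first case, and (4.4) with $\beta=2$ in the second. ∎

The next two examples show that neither of $\le_{\rm p\text{-}ast}$ and $\le_{\rm d\text{-}ast}$ implies the other.

**Example 4.3.** Suppose that $F_X(x_0)=F_Y(x_0)=\gamma\in(0,1)$, and that both parents have positive, $\alpha$-Hölder densities near $x_0$. If the densities differ at $x_0$, then $\omega_\gamma(r)$ is of order $r$. If they agree there, then $\omega_\gamma(r)=O(r^{1+\alpha})$. So the sample $\gamma$-quantiles can be ordered in neither direction in the first case, and in either direction in the second.

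The standard normal and $t_4$ medians, which Ghosh and Nanda (2021b) note are outside the scope of their theorem, fall under the first case. If the $t_4$ law is rescaled so that the two densities agree at zero, they fall under the second. By symmetry, $\varepsilon_n=1/2$ for all odd $n$ in both situations.

**Example 4.4.** Let $X$ be standard exponential, and let $Y$ be distributed as $X+f(X)$, where
$$f(s)=\tfrac14\{1+\sin s-(1+s)^{-1/2}\}.$$
The map $s\mapsto s+f(s)$ is increasing, so for the maxima
$$\varepsilon_n=\frac{E\,(-f(X_{n:n}))_+^2}{E\,f(X_{n:n})^2}.$$
The numerator tends to zero. The denominator stays away from zero, because $X_{n:n}-\log n$ has a Gumbel limit. Hence $X_{n:n}\le_{\rm d\text{-}ast}Y_{n:n}$.

On the other hand, the points $x=s+f(s)$ with $\sin s=-1$ give $\omega_1(r)\ge cr/\sqrt{\log(1/r)}$ for small $r$. So (4.1) fails. Under every coupling, almost surely, $X_{n:n}>Y_{n:n}$ infinitely often.

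### Mixtures of order statistics

Let $0\le\gamma_1<\dots<\gamma_p\le1$ and $k_{i,n}=\gamma_in+O(1)$. Choose an index $I$ once, independently of the sample, with $P(I=i)=\alpha_i>0$. Let $\tilde X_n=X_{k_{I,n}:n}$, and define $\tilde Y_n$ in the same way. The marginals of these processes are the mixtures studied by Ghosh and Nanda (2021b).

**Theorem 4.5.** *We have $\tilde X_n\le_{\rm p\text{-}ast}\tilde Y_n$ if and only if (4.1) holds at each $\gamma_i$.*

*Proof.* For sufficiency, use the same index for both processes and, given $I=i$, the coupling provided by Theorem 4.1.

For necessity, lift a successful coupling to the two samples and their indices $I$ and $I'$. The event $\{I'\le i\le I\}$ has probability at least $\alpha_i$. On it, almost surely,
$$X_{k_{i,n}:n}\le\tilde X_n\le\tilde Y_n\le Y_{k_{i,n}:n}$$
for all large $n$. Theorems 3.1 and 4.1 now give (4.1) at $\gamma_i$. ∎

### Record values

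Let $F_X$ and $F_Y$ be continuous, with cumulative hazards $\Lambda_X=-\log\bar F_X$ and $\Lambda_Y=-\log\bar F_Y$. Let $R_n^{(k)}$ and $S_n^{(k)}$ be their upper $k$th record values. The sequence $(R_n^{(k)})_n$ has the law of $(F_X^{-1}(1-e^{-\Gamma_n/k}))_n$, where $\Gamma_n=\xi_1+\dots+\xi_n$ and the $\xi_i$ are iid standard exponential (Nevzorov, 2001). This representation permits a direct argument.

**Theorem 4.6.** *Let $F_X$ and $F_Y$ be continuous, and put $\omega(r)=\sup_x|[\Lambda_X(x),\Lambda_Y(x)]\cap[0,r]|$. For each fixed $k$, $R_n^{(k)}\le_{\rm p\text{-}ast}S_n^{(k)}$ if and only if*
$$\int_1^\infty\frac{\omega(r)^2}{r^2}\,dr<\infty .$$

*Proof.* Multiplying both cumulative hazards by $k$ does not affect the test, so let $k=1$. The $n$th records are ordered exactly when $\Gamma_n>\Lambda_X(x)$ implies $\Gamma_n'>\Lambda_Y(x)$ for every $x$.

Suppose that the integral converges. Then $\omega(r)=o(r)$. Put $\epsilon_i=2^{1-l}\omega(2^{l+4})$ for $2^l\le i<2^{l+1}$, so that $\sum\epsilon_i^2<\infty$. By Kakutani's theorem, the laws of $((1+\epsilon_i)\xi_i)_i$ and $(\xi_i)_i$ are equivalent. Hence there is a coupling in which, with positive probability, $\xi_i'=(1+\epsilon_i)\xi_i$ for all $i$.

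On this event, the strong law gives, for large $l$ and $2^{l+1}\le n<2^{l+2}$,
$$\Gamma_n<2^{l+3},\qquad \Gamma_n'\ge\Gamma_n+\omega(2^{l+4}).$$
For large $l$ we also have $\omega(2^{l+4})<2^{l+3}$. So $\Gamma_n>\Lambda_X(x)$ implies
$$\Lambda_Y(x)\le\Lambda_X(x)+\omega(2^{l+4})<\Gamma_n'.$$
Proposition 2.2, applied to the exponential sequences, completes this direction.

Suppose that the integral diverges. As in (4.4), Young's inequality provides intervals
$$[p_l,q_l]\subseteq[\Lambda_X(x_l),\Lambda_Y(x_l)]\cap[2^l,2^{l+1}],$$
for $l$ in some set of nonnegative integers, such that $s_r=\sum_{l\le r}2^{-l}(q_l-p_l)^2\to\infty$. Let $\Pi$ and $\Pi'$ be the Poisson counting processes of $(\Gamma_n)$ and $(\Gamma_n')$, and put
$$Z_r=\sum_{l\le r}2^{-l}(q_l-p_l)\{\Pi'(q_l)-\Pi(p_l)\}.$$
Under any coupling, $EZ_r=s_r$ and $\operatorname{Var}Z_r\le Cs_r$, since $\operatorname{Cov}(\Pi(s),\Pi(t))=\min\{s,t\}$. Thus $Z_r\to\infty$ in probability.

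If the records are eventually ordered, then taking $n=\Pi(p_l)+1$ shows that $\Pi'(q_l)\le\Pi(p_l)$ for all large $l$. On that event $Z_r$ is bounded above, so the event has probability zero. ∎

## 5. Appendix

*Proof of Lemma 3.2.* After halving and translating $I$, it suffices to bound $\sup|D_n(u)|$ over $n\le m$ and $u\le z$, where $z\le1/2$ and $mz\le\nu$.

The process $M_n(u)=D_n(u)/(1-u)$ is a martingale in $u$, and $\sup_ue^{sM_n(u)/2}$ is a submartingale in $n$. Two applications of Doob's $L^2$ inequality, as in Cairoli (1970), give
$$E\sup_{n,u}e^{sM_n(u)}\le16\,Ee^{sM_m(z)}\le16\exp\{\nu(e^{2|s|}-1-2|s|)\}.$$
Take $2|s|=\log(1+y/(2\nu))$, with either sign of $s$. Markov's inequality bounds the probability by $32\exp\{-\nu h(y/(2\nu))\}$, where
$$h(x)=(1+x)\log(1+x)-x.$$
Since $h(x)\ge\frac12x\log(1+x)$ for $x\ge0$, the lemma follows. ∎

*Proof of Lemma 3.3.* Drop the subscript $a$, and let $\rho$ be the density of $L(U_{k:n})$. Then $\rho(L(y))$ is proportional to $y^k(1-y)^{n+1-k}$. By Stirling's formula, $\rho(L(\mu))\asymp\sigma$, where $\sigma^2=(n+1)\mu(1-\mu)\ge1/2$. With $h$ as above,
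$$\log\frac{\rho(L(\mu))}{\rho(L(u))}=(n+1)\Big\{u\,h\Big(\frac{\mu-u}{u}\Big)+(1-u)\,h\Big(\frac{u-\mu}{1-u}\Big)\Big\}\le Cb(H),$$
because $h(x)\le2|x|\log(1+|x|)$ for $x\ge-1$.

Next, $\lambda\le C(n+1)u(1-u)\le C(\sigma^2+H)$. So (3.3) gives $H\le Cb(H)(\sigma+\sqrt H)$, and therefore
$$H\le C\sigma b(H)^2\le C\sigma e^{b(H)}.$$
This proves the bound at the point $L(u)$.

For $y\in W_a$, the logarithmic derivative of $\rho$ at $L(y)$ has modulus
$$|k-(n+1)y|\le H+C\lambda/H\le CH.$$
Since $L(W_a)$ has length $4/H$, the bound extends to the whole window. Finally, $A_a$ contains the event that $U_a$ lies in one particular half of the window. ∎

*Proof of Lemma 3.4.* Let $f$ and $f'$ belong to the cells $(l,j)$ and $(l',j')$. We bound their correlation in two ways.

Suppose that $l'>l$. Then $f$ depends on the first $r=2^{l+1}$ observations, and $f'$ is symmetric in the first $R=2^{l'}$. Expand $E[f'\mid U_1,\dots,U_R]$ in its Hoeffding decomposition. Components of the same order $s$ have the same norm, and $\binom rs\le\frac rR\binom Rs$ for $s\ge1$. Hence
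$$\operatorname{Var}E[f'\mid U_1,\dots,U_r]\le\frac rR\operatorname{Var}f'.$$
The correlation is therefore at most $\sqrt{r/R}$ in modulus. This is the argument used for partial sums by Dembo et al. (2001).

Suppose that $j'>j+16$, and put $y=L^{-1}(j+8)$ and $y'=L^{-1}(j'-8)$. Almost surely, $f$ is a function of the variables $\min(U_i,y)$, and $f'$ is a function of the variables $\max(U_i,y')$. By Witsenhausen (1975), the maximal correlation between two vectors formed from iid pairs equals that of a single pair.

For a single pair, after subtracting constants, we need only consider functions $g$ and $g'$ of $U_1$ supported on $[0,y]$ and $[y',1]$. Then $\operatorname{Cov}(g,g')=-Eg\,Eg'$. By the Cauchy–Schwarz inequality,
$$(Eg)^2\le\frac y{1-y}\operatorname{Var}g,\qquad (Eg')^2\le\frac{1-y'}{y'}\operatorname{Var}g'.$$
So the correlation of $f$ and $f'$ is at most $e^{-(j'-j-16)/2}$ in modulus.

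Together, these bounds give $|\operatorname{Corr}(f,f')|\le Ce^{-c(|l-l'|+|j-j'|)}$. The right side has bounded row sums, and the lemma follows. ∎

*Proof of Lemma 3.5.* The flow preserves the cube. If $f$ is Lipschitz, so is $f_r=f\circ\Theta_r$, and $f_{r+s}=f_r\circ\Theta_s$. Rademacher's theorem and dominated convergence give
$$\frac d{dr}\int f_r=\int V\cdot\nabla f_r=-\int f_r\operatorname{div}V .$$
The boundary terms in the last step vanish by the assumption on $V$. Taking $f=1$ gives the first assertion.

Integrating in $r$ gives the second assertion with a Lipschitz $f$ in place of $1_A$. Both sides are integrals of $f$ against finite signed measures, so the identity extends to all Borel sets. ∎
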